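\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\MM}{\mathcal M}
\newcommand{\covM}{\operatorname{cov}(\mathrm{meagre})}
\newcommand{\nonN}{\operatorname{non}(\mathrm{null})}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{invariant}[theorem]{Invariant}
\newtheorem{corollary}[theorem]{Corollary}

\title{Lions and Men Can Both Win in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a pursuit game played in continuous time, a winning strategy for one side does not exclude a winning strategy for the other.
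We show that both sides can win in two classical games in the Euclidean plane.

The first is Littlewood's game of two lions and an equally fast man in a region with lakes.
We construct a polygonal region, and an open set of starting positions in it, from which the lions and the man both have explicit winning strategies.

The second is played in the entire plane by a man who is faster than the lions.
Abrahamsen, Holm, Rotenberg, and Wulff-Nilsen proved that he has a winning strategy against countably many lions, and asked whether the lions might have one too.
We show that they do if their starting points are dense, and that this cannot be proved in ZF with dependent choice.
Against $\aleph_1$ suitably placed lions, the man has no winning strategy.
For an arbitrary set of lions that do not accumulate at the man's starting point, we determine which sides have winning strategies at all speeds but two critical ones.

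Finally, we prove that the least number of lions that can win with Baire measurable strategies equals the least number of meagre sets that cover the real line.
Whether $\aleph_1$ lions can win with continuous strategies is independent of ZFC.
\end{abstract}

\section{Introduction}

`It would be very interesting to know if such a construction exists in Euclidean space.'
The construction to which Bollob\'as, Leader, and Walters~\cite{blw} refer is a compact metric space where a lion has a strategy that catches a man, while the man has a strategy that avoids the lion forever.
This is no contradiction.
A strategy may react without delay, and then there need not be any play in which both strategies are followed.
Their examples use the $\ell_\infty$ metric, which lets the lion approach in one coordinate while copying the man in the other at no cost.
Barmak~\cite{barmak} studies the same question in topological spaces, where there is no speed limit.
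In Rado's original game in a circular arena, nothing of the kind occurs: Besicovitch's strategy saves the man~\cite{littlewood}, and it can be played against any strategy of the lion.

Littlewood asked whether two lions are enough in a bounded region whose lakes have shores of finite length.
Building on the cops and robber game on the dodecahedron~\cite{aigner,berarducci}, Bhadauria et al.~\cite{bhadauria} and Abrahamsen, Holm, Rotenberg, and Wulff-Nilsen~\cite{plans} found polygonal regions where the man escapes.
In Section~\ref{sec:lakes}, we show that for some regions Littlewood's question is answered by both yes and no.
We give a polygonal region with $23$ lakes where, from an open set of starting positions, each side has a winning strategy.
The strategies are explicit, and all three players have the same speed.
This gives the Euclidean example asked for in~\cite{blw}, except that it uses two lions rather than one.

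Abrahamsen et al.~\cite{plans,infinitude} also consider a man of speed $V>1$ and unit-speed lions in the entire plane.
Chernous'ko~\cite{chernousko} had shown that such a man escapes finitely many lions, and they prove that he has a winning strategy against countably many.
They leave open whether countably many lions can have a winning strategy as well.
They also observe that a full circle of lions defeats the man, which leaves the cardinalities between $\aleph_0$ and $2^{\aleph_0}$ undecided.

We settle both matters in Section~\ref{sec:pride}.
If countably many lions start at a dense set of points, then both sides have winning strategies, however fast the man is.
If every disc contains uncountably many lions, then only the lions have one.
In particular, $\aleph_1$ lions suffice for this, whatever the size of the continuum.
These are special cases of a theorem about an arbitrary set of lions that do not accumulate at the man's starting point.
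There are two critical speeds, determined by the starting points.
Below the first only the lions have a winning strategy, between them both sides do, and above the second only the man does.

The lions' strategy uses the axiom of choice, in the way that Hardin and Taylor~\cite{hardin} use it to predict the near future of an arbitrary function.
In Section~\ref{sec:choice}, we show that this cannot be avoided.
A lion with a Baire measurable strategy catches a faster man on only a meagre set of his paths.
It follows that the question of Abrahamsen et al.\ is undecidable in ZF with dependent choice.
In Section~\ref{sec:count}, we determine how many lions with Baire measurable strategies are needed.
We also give continuous strategies that exploit the differentiability of the man's path.
Together these results show that ZFC does not decide whether $\aleph_1$ lions can win with continuous strategies.

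\subsection{Definitions}

We use the model of~\cite{blw,plans}, and we work in ZFC unless stated otherwise.
The game is played in a region $R\subseteq\RR^2$.
The man starts at $m_0$ and has speed $V\geq1$.
A \emph{pride} is a family of lions indexed by a set $I$, where lion $i$ starts at a point $p_i\neq m_0$.
Several lions may share a starting point.
A \emph{man path} is a $V$-Lipschitz map $m\colon[0,\infty)\to R$ with $m(0)=m_0$, and $\MM$ denotes the set of man paths.
A \emph{path of lion $i$} is a $1$-Lipschitz map $l_i\colon[0,\infty)\to R$ with $l_i(0)=p_i$.
The lion \emph{catches} the man if $l_i(t)=m(t)$ for some $t$.

A \emph{strategy for lion $i$} assigns a path of that lion to every man path, in such a way that man paths that agree on $[0,t]$ are assigned paths that agree on $[0,t]$.
A strategy for the pride consists of a strategy for each lion.
It is \emph{winning} if every man path is caught by some lion.
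A \emph{strategy for the man} assigns a man path to every family of lion paths, subject to the same restriction, and it is \emph{winning} if he is never caught.

A strategy for the man is \emph{locally finite} if, for every $t$, the lion paths on $[0,t]$ determine his path on a strictly longer interval.
Such a strategy can be played against any strategy of the pride.
Indeed, the play is built by transfinite recursion, extending the man's path and the lions' paths in turn and using continuity at limit times.
Hence, if the man has a locally finite winning strategy, then the pride has no winning strategy~\cite{blw}.

A lion \emph{guards} a curve if it moves so that the man is caught whenever he is on the curve.

\section{Both Sides Winning in a Region with Lakes}\label{sec:lakes}

In this section $V=1$, and $d$ denotes the length of a shortest path in $R$.

\begin{theorem}\label{thm:lakes}
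There is a polygonal region $R$ with $23$ lakes, whose boundary curves are simple and pairwise disjoint, and a nonempty open set of starting positions for a man and two lions, from each of which both the man and the lions have winning strategies.
\end{theorem}

The region has a central room with a lake and two exits.
Each exit leads to a system of corridors where the man can survive.
The two routes between the exits have the same length.
A lion on one route can therefore guard both exits against a man on the other, but it has no time to spare.
The lions win by answering the man's first step instantly, and the man wins by answering the lion's first step instantly.

\subsection{The region}

Let $G$ consist of two copies $D_1,D_2$ of the dodecahedron graph and a vertex $o$ joined to one vertex $v_i$ of each $D_i$.
Draw $G$ in the plane, symmetrically about the $y$-axis and with $D_1$ on the left, so that
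\begin{itemize}
\item every edge is a polygonal curve of length $100$ whose segments have slope $\pm1$,
\item for every ordered pair $(u,v)$ of adjacent vertices, the edge $uv$ has a bend $z_{uv}$ at distance $1$ from $v$, measured along the edge, and
\item $o=(0,-26)$, and the two edges at $o$ leave it upwards and make their first turn towards the $y$-axis.
\end{itemize}
Such a drawing is obtained from an orthogonal drawing, which exists for all planar graphs of maximum degree $4$~\cite{tamassia}, by rotating it, shrinking it, and lengthening the edges with fine rectangular zigzags.
Let $d_G$ be the distance along the edges.
Every cycle of $G$ has length at least $500$.

Now magnify the drawing about $o$ by a large factor $\Lambda$.
Define
\[
P_1=(-12,0),\quad P_2=(12,0),\quad N=(0,5),\quad S_1=(-8,-3),\quad S_2=(8,-3),\quad S=(0,-3).
\]
The region $R$ consists of the square $[-12,12]^2$ and all points within $\ell_1$-distance $14$ of the magnified drawing, with the open triangle $NS_1S_2$ removed.
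See Figure~\ref{fig:room}.
Near the origin, the corridors form the band $|x|-40\leq y\leq|x|-12$.
There are $11+11+1$ lakes.
The man starts within distance $1/2$ of $(0,10)$, and the lions $l_1$ and $l_2$ start within distance $1/2$ of $(0,-4)$ and $(0,-39)$, respectively.

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.12]
\fill[gray!15] (-40,0)--(0,-40)--(40,0)--(26,14)--(12,0)--(12,12)--(-12,12)--(-12,0)--(-26,14)--cycle;
\draw[thick] (-40,0)--(0,-40)--(40,0);
\draw[thick] (26,14)--(12,0)--(12,12)--(-12,12)--(-12,0)--(-26,14);
\filldraw[fill=white,thick] (0,5)--(-8,-3)--(8,-3)--cycle;
\draw[dashed] (-12,0)--(0,5)--(12,0)--(8,-3) (-8,-3)--(-12,0);
\draw[dotted,thick] (0,5)--(0,12);
\fill (0,10) circle (0.5) node[right] {\small $m$};
\fill (0,-4) circle (0.5) node[below] {\small $l_1$};
\fill (0,-39) circle (0.5) node[above] {\small $l_2$};
\node[below left] at (-12,0) {\small $P_1$};
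\node[below right] at (12,0) {\small $P_2$};
\node[above left] at (0,4.5) {\small $N$};
\node[below] at (-8,-3) {\small $S_1$};
\node[below] at (8,-3) {\small $S_2$};
\node[above] at (0,-3.4) {\small $S$};
\node at (-30,4) {\small to $D_1$};
\node at (30,4) {\small to $D_2$};
\end{tikzpicture}
\caption{The central room. The paths $P_1NP_2$ and $P_1S_1S_2P_2$ both have length $26$.}
\label{fig:room}
\end{figure}

For $x\in R$, let $\bar x$ be the point of $G$ that corresponds to an $\ell_1$-nearest point of the magnified drawing.
Let $Z_{uv}$ be the inner corner of the corridor at the bend $z_{uv}$, for which we take $\bar Z_{uv}=z_{uv}$.
The width of the corridors and the number of segments do not depend on $\Lambda$, so each bend or junction changes distances by a bounded amount.
We fix $\Lambda$ so large that the following hold.
\begin{enumerate}[label=(R\arabic*)]
\item\label{r1} For $x,y\in R$, we have $|d(x,y)/\Lambda-d_G(\bar x,\bar y)|\leq0.1$, and a shortest path from $x$ to $y$ follows the corridors of a path in $G$ of length at most $d_G(\bar x,\bar y)+0.2$.
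\item\label{r2} A shortest path in $R$ that passes a bend of a corridor, and whose ends are at distance more than $100$ from that bend, contains the inner corner of the bend.
\end{enumerate}

Let $\gamma\colon[0,26]\to R$ be the path $P_1S_1S_2P_2$, parametrized by arc length, so that $\gamma(13)=S$.
The shortest paths from $P_1$ to $P_2$ are $\gamma$ and $P_1NP_2$.
Put $Z_i:=Z_{ov_i}$.

\begin{claim}\label{cl:two}
Every shortest path from $Z_1$ to $Z_2$ contains $P_1NP_2$ or $\gamma$, and has midpoint $N$ or $S$, respectively.
Furthermore, $d(l_2(0),Z_i)\geq d(P_i,Z_i)+35$ for $i=1,2$.
\end{claim}

\begin{proof}
Let $Y_i$ be the inner corner of the first bend on the edge from $o$ to $v_i$.
The path contains $Y_1$ and $Y_2$ by~\ref{r2}, and between them it can turn only at the reflex vertices $P_1,P_2,N,S_1,S_2$.
The point $Y_1$ lies on the wall $x+y=-12$, while $P_2,N,S_1,S_2,Y_2$ all satisfy $x+y>-12$ and so are not visible from $Y_1$.
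Hence the path contains $P_1$, and by symmetry $P_2$.
This proves the first statement.
A shortest path from $l_2(0)$ to $Z_i$ also contains $Y_i$.
Projecting on the line $P_iY_i$ gives $\|l_2(0)-Y_i\|\geq\|P_i-Y_i\|+51/\sqrt2-1/2$, which proves the second.
\end{proof}

\subsection{The lions' strategy}

The lions first confine the man to a convex polygon, and then sweep it in two different directions.
We describe their moves up to the time of capture, after which they stand still.

The lion $l_1$ guards $\gamma$ in the manner of Aigner and Fromme~\cite{aigner}.
For $z\in R$, let $\varphi(z)\in[0,26]$ be the median of the three numbers $26-d(z,P_2)$, $13$, and $d(z,P_1)$.
Then $\varphi$ is $1$-Lipschitz with respect to $d$, and $\varphi(\gamma(s))=s$.
The lion runs to $S$ and waits there until time $3/2$.
Until then the man is within distance $2$ of $(0,10)$, so he is not on $\gamma$ and he is more than $13$ away from both $P_1$ and $P_2$.
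Thus $\varphi(m(3/2))=13$, and from then on the lion can stay at $\gamma(\varphi(m(t)))$.
The man is now confined to the part of the square above $\gamma$.

Next, $l_2$ runs to $N$ and up the segment $\sigma$ from $N$ to $(0,12)$, until it meets the point of $\sigma$ nearest to the man.
It then follows that point, and so guards $\sigma$.
By symmetry, we may assume that the man is to the right of $\sigma$.
He is then in the convex polygon $H$ with corners $N$, $S_2$, $P_2$, $(12,12)$, $(0,12)$, which he can leave only through the sides $\sigma$ and $S_2P_2$.

Let $\gamma(\psi(z))$ be the point of $S_2P_2$ nearest to $z$ in the Euclidean metric.
The lion $l_1$ now runs along $\gamma$ at unit speed towards $\gamma(\psi(m(t)))$, which it meets within time $26$.
Since $\varphi(m(t))$ changes at most at unit rate, the lion's parameter on $\gamma$ stays between $\varphi(m(t))$ and $\psi(m(t))$ during this run.
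These two numbers are equal when the man is on $S_2P_2$, so that side remains guarded.

Each lion is now at the point nearest to the man on its side of $H$.
Let $e_1=(4/5,3/5)$ and $e_2=(0,1)$ be the directions of the two sides.
Let $F_i(s,z)$ be the point nearest to $z$ on the chord of $H$ that is parallel to side $i$ at distance $s$ from it.
The endpoints of the chord are piecewise linear functions of $s$, so there is a constant $c$ with
\[
\|F_i(s,z)-F_i(s',z')\|\leq|\langle z-z',e_i\rangle|+c\,|s-s'|.
\]
Lion $l_i$ stays at $F_i(s_i(t),m(t))$, where $s_i$ starts at $0$ and grows at the rate $(1-|\langle m'(t),e_i\rangle|)/c$.
Its speed is then at most $1$, and it guards its chord.
As long as the man is not caught, he is in $H$ and beyond both chords, so $s_1$ and $s_2$ are bounded by the diameter of $H$.
But
\[
|\langle m'(t),e_1\rangle|+|\langle m'(t),e_2\rangle|\leq\|e_1+e_2\|<1.8
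\]
for almost all $t$, so $s_1+s_2$ grows at a rate of at least $0.2/c$.
Hence the man is caught.

\subsection{The man's strategy}

Say that the man \emph{leads} to a point $Z$ if he is strictly closer to $Z$ than both lions are.
If he then runs to $Z$ along a shortest path at unit speed, he keeps the lead and is not caught on the way.

Initially the man leads to $N$.
He runs there and arrives at a time $t_0\leq5.5$.
Put $\lambda:=d(N,Z_1)=d(N,Z_2)=13+d(P_1,Z_1)$.
By Claim~\ref{cl:two}, the lion $l_2$ is still more than $\lambda$ away from both $Z_1$ and $Z_2$.
If $d(l_1(t_0),Z_i)>\lambda$ for some $i$, the man runs to $Z_i$.
Otherwise $l_1(t_0)$ is the midpoint of a shortest path from $Z_1$ to $Z_2$, so $l_1(t_0)=S$.
In this case the man uses a device from~\cite[Theorems 8 and 9]{blw}.
\begin{itemize}
\item If $l_1$ runs towards $S_1$ at unit speed throughout some interval $[t_0,t_0+\eta]$ with $\eta>0$, then the man runs to $Z_2$.
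\item If there is no such interval, then he runs to $Z_1$.
\end{itemize}
This is a legitimate strategy, since for every $t>t_0$ the path of $l_1$ on $[0,t]$ determines which case applies.
In the first case, $l_1$ initially moves away from $Z_2$.
In the second case, $l_1$ does not follow a shortest path to $Z_1$ at unit speed on any initial interval, because by Claim~\ref{cl:two} every such path begins with the segment $SS_1$.
In both cases, the man leads to his target at all times after $t_0$ until he arrives.

We may assume that the target is $Z_1$.
It remains to show that he survives in the corridors of $D_1$.
His lead may be arbitrarily small, so we cannot use the strategy of~\cite{plans}, which starts with the lions at a fixed distance.
He will run from corner to corner.
When he is at $Z_{uv}$, we say that a lion at $x$ \emph{threatens} a neighbour $w$ of $v$ if $G$ has a path of length less than $120$ from $\bar x$ to $w$ that avoids $v$.
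A lion threatens at most one neighbour, since otherwise $G$ would have a cycle of length less than $440$.

\begin{invariant}\label{inv}
The man is at a corner $Z_{uv}$ with $v\in D_1$.
If $w$ is a neighbour of $v$ in $D_1$ and a lion at $x$ does not threaten $w$, then $d(x,Z_{vw})>d(Z_{uv},Z_{vw})$.
\end{invariant}

When the invariant holds, one of the three neighbours $w$ of $v$ in $D_1$ is threatened by neither lion.
The man leads to $Z_{vw}$, and he runs there.
We allow $w=u$.

\begin{lemma}
Invariant~\ref{inv} holds when the man arrives at $Z_1$, and again after each subsequent run.
\end{lemma}

\begin{proof}
Consider a run that ends at $Z_{vw}$, and let $T\leq100.1\Lambda$ be its duration.
For the first run we have $v=o$, and we measure it from a moment just after $t_0$.
Let a lion be at $x$ when the run starts and at $y$ when it ends.
Then $d(x,y)\leq T<d(x,Z_{vw})$.

Let $w'$ be a neighbour of $w$ in $D_1$ that the lion at $y$ does not threaten, and put $T':=d(Z_{vw},Z_{ww'})$.
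Suppose for a contradiction that $d(y,Z_{ww'})\leq T'$.
By~\ref{r1}, we have $d_G(\bar y,w')\leq101.2$, and even $d_G(\bar y,w')\leq99.2$ if $w'=v$.
Since $w'$ is not threatened, a shortest path from $\bar y$ to $w'$ contains $w$.
Hence $w'\neq v$ and $d_G(\bar y,w)\leq1.2$.
It follows that $d_G(\bar x,w)\leq101.4$.
As the lion at $x$ did not threaten $w$, we get $d_G(\bar x,v)\leq1.4$.
For the first run, this last inequality holds because both lions are still in or near the central room.

Thus $G$ has a path of length at most $200.4$ from $\bar x$ to $z_{ww'}$ through $z_{vw}$, and any path between these points that avoids $z_{vw}$ has length more than $299$.
By~\ref{r1} and~\ref{r2}, a shortest path from $x$ to $Z_{ww'}$ contains $Z_{vw}$.
Therefore
\[
d(y,Z_{ww'})\geq d(x,Z_{ww'})-T=d(x,Z_{vw})+T'-T>T',
\]
a contradiction.
\end{proof}

Each run takes time at least $97\Lambda$, so the man survives forever.
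This completes the proof of Theorem~\ref{thm:lakes}.

\section{The Fast Man against an Arbitrary Pride}\label{sec:pride}

From now on, the game is played in the entire plane and $V>1$.
Given a pride, let $A$ be the set of points every neighbourhood of which contains the starting points of infinitely many lions.
Define $C\subseteq A$ in the same way with uncountably many lions.
For $P\subseteq\RR^2$, the \emph{escape speed} of $P$ is
\[
v(P):=\inf\{W\geq1:\text{some $W$-Lipschitz path $g$ has $g(0)=m_0$ and $\dist(g(t),P)>t$ for all $t>0$}\}.
\]
This is the speed needed to outrun a fire that spreads from $P$ at unit speed.
We have $v(\emptyset)=1$, $v(\RR^2)=\infty$, and $v(C)\leq v(A)$.

\begin{theorem}\label{thm:pride}
Let $V>1$, and consider any pride in the plane.
\begin{enumerate}[label=(\alph*)]
\item\label{a} If $V<v(A)$, then the pride has a winning strategy.
\item\label{b} If $V>v(A)$ and $m_0\notin A$, then the pride has no winning strategy.
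\item\label{c} If $V<v(C)$, then the man has no winning strategy.
\item\label{d} If $V>v(C)$, then the man has a winning strategy.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:dense}
Let $V>1$.
If the pride is countable and its starting points are dense in the plane, then both sides have winning strategies.
If every disc contains the starting points of uncountably many lions, then only the pride has one.
\end{corollary}

For parts~\ref{a} and~\ref{c}, we use the following consequence of the definition.
\begin{equation}\label{eq:fire}
\text{If $V<v(P)$, then every man path $m$ has a rational time $s$ with $\dist(m(s),P)<s$.}
\end{equation}
Indeed, otherwise $\dist(m(t),P)\geq t$ for all $t$, and the paths $t\mapsto m(\mu t)$ with $\mu>1$ show that $v(P)\leq V$.

\subsection{Following a guide}

The next two lemmas are variants of results of Chernous'ko~\cite{chernousko} and Abrahamsen et al.~\cite{plans,infinitude}, and the limit argument in the second is that of~\cite{infinitude}.
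We include proofs because we need the man to stay close to an arbitrary slower path.
The manoeuvre is the classical logarithmic spiral.

\begin{lemma}\label{lem:guide}
Let $1\leq W<W'$ and $\delta,\rho>0$.
There are $r\in(0,\rho)$ and a rule that assigns, to every $W$-Lipschitz path $g$ and every $1$-Lipschitz path $l$ with $\|l(0)-g(0)\|\geq\rho$, a $W'$-Lipschitz path $m$ with $m(0)=g(0)$ such that
\[
\|m(t)-g(t)\|\leq\delta\quad\text{and}\quad\|m(t)-l(t)\|\geq r\quad\text{for all }t.
\]
For every $t$, the paths $g$ and $l$ on $[0,t]$ determine $m$ on a strictly longer interval.
\end{lemma}

\begin{proof}
Put $U:=(W+W')/2>1$, $\omega:=\sqrt{W'^2-1}$, and $c:=e^{2\pi/\omega}$.
Choose $K>c$ so large that $(UK-1-c)/K\geq1$ and $UK/(K-c)\leq W'$.
Put $\Delta:=\delta/(8W')$ and $r:=\min\{\rho/2,\Delta/K\}$.

Suppose that the man plans to run along a line at speed $U$, and that at time $t_0$ the lion is at a point $z$ at distance exactly $r$ from him.
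He then makes a \emph{dodge}, as follows.
Let $y$ be his planned position at time $t_0+Kr$, so that $(UK-1)r\leq\|y-z\|\leq(UK+1)r$.
He spirals counterclockwise around $z$ at speed $W'$, while his distance to $z$ grows at unit rate.
After time $\tau$ he has turned through the angle $\omega\log(1+\tau/r)$, so he meets the ray from $z$ through $y$ after a time $\tau\leq(c-1)r$.
He then follows the ray at the constant speed that brings him to $y$ at time $t_0+Kr$.
This speed is $(\|y-z\|-r-\tau)/(Kr-\tau)$, which lies in $[1,W']$ by the choice of $K$.
Throughout the dodge we have $\|m(t)-z\|\geq r+t-t_0$, so the lion is at least $r$ away.
At the end, the man is back on his plan.

The man now moves in phases.
In a phase that starts at time $s$, he plans to run at speed $U$ along the ray from $m(s)$ through $g(s)$, or along a fixed direction if these points coincide.
Whenever he is not dodging and the lion is at distance $r$, he starts a dodge.
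The phase ends at time $s+\Delta$ or, if a dodge is then in progress, when that dodge ends.
Its duration is thus between $\Delta$ and $2\Delta$.
The lion is always at least $r$ away, and the last statement of the lemma holds.

Let $E$ be the distance from the man to $g$ at the start of a phase.
If $E\geq2U\Delta$, then the distance is at most $E$ at the end of the phase, because $W<U$.
Otherwise, it is at most $2U\Delta+2W\Delta\leq4W'\Delta$ at the end.
Hence the distance is at most $4W'\Delta$ between phases, and at most $8W'\Delta=\delta$ at all times.
\end{proof}

\begin{lemma}\label{lem:countable}
Let $g$ be a $W$-Lipschitz path from $m_0$, where $1\leq W<V$, and let $\eta>0$.
Against any countable pride, the man has a winning strategy that satisfies $\|m(t)-g(t)\|\leq\eta t$ for all $t$.
If only finitely many lions start in each bounded set, then the strategy is locally finite.
\end{lemma}

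\begin{proof}
Number the lions $1,2,\ldots$, and choose speeds $W=W_0<W_1<\cdots<V$.
Put $\rho_n:=\|p_n-m_0\|/2$ and $a_n:=\rho_n/(V+1)$.
Until time $a_n$, lion $n$ is at least $\rho_n$ away from any man path.
Let $g_0:=g$.
Let $g_n$ agree with $g_{n-1}$ until time $a_n$, and continue it by Lemma~\ref{lem:guide}, applied to $g_{n-1}$ and $l_n$ with the speeds $W_{n-1}<W_n$, with $\rho=\rho_n$, and with
\[
\delta=2^{-n}\min\{\eta a_n,r_1,\ldots,r_{n-1}\}.
\]
Let $r_n$ be the resulting distance, which does not depend on the lion paths.
The paths $g_n$ converge to a man path $m$, whose restriction to $[0,t]$ depends only on the lion paths on $[0,t]$.
It satisfies $\|m(t)-l_n(t)\|\geq r_n/2$ for all $n$ and $t$.
Only the indices $n$ with $a_n<t$ contribute to $\|m(t)-g(t)\|$, so this distance is at most $\eta t$.

By induction, each $g_n$ is given by a locally finite strategy.
Under the last assumption of the lemma, only finitely many $a_n$ lie below any bound, so on each bounded interval $m$ equals a fixed $g_n$.
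\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pride}\ref{b} and~\ref{d}]
Let $P$ be $A$ or $C$, and suppose that $V>v(P)$.
Take a path as in the definition of $v(P)$ and speed it up slightly.
This gives $\eta>0$ and a $W$-Lipschitz path $g$ from $m_0$, with $1\leq W<V$, such that $\dist(g(t),P)>(1+2\eta)t$ for all $t>0$.
Call lion $i$ \emph{relevant} if $\|p_i-g(t)\|\leq(1+\eta)t$ for some $t>0$.
The other lions cannot catch a man who is always within $\eta t$ of $g(t)$.
If lion $i$ is relevant because of the time $t$, then
\begin{equation}\label{eq:relevant}
\dist(p_i,P)\geq\max\{\eta t,\ \dist(m_0,P)-(V+1+\eta)t\}.
\end{equation}

Let $P=C$.
By~\eqref{eq:relevant}, each relevant lion starts outside $C$, and hence in a rational disc where only countably many lions start.
So there are only countably many relevant lions, and Lemma~\ref{lem:countable} proves~\ref{d}.

Let $P=A$ and $m_0\notin A$.
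The set $A$ is closed, so by~\eqref{eq:relevant} the starting points of the relevant lions are bounded away from $A$.
Hence only finitely many of them start in each bounded set.
Lemma~\ref{lem:countable} gives the man a locally finite winning strategy, which proves~\ref{b}.
\end{proof}

\subsection{Predicting the man}

For $s\geq0$, write $m\sim_s m'$ if the man paths $m$ and $m'$ agree on $[0,s+\eta]$ for some $\eta>0$.
Use the axiom of choice to pick a representative of each equivalence class, and let $\pi_s(m)$ be the representative of the class of $m$.
At any time $p>s$, the lions know $\pi_s(m)$.
They do not know for how long it agrees with $m$, but they have enough lions to try every rational guess.

\begin{proof}[Proof of Theorem~\ref{thm:pride}\ref{a}]
A \emph{task} is a tuple $(s,p,q,x)$ with rational $0\leq s<p<q$ and $x\in\QQ^2$, such that $\dist(x,A)<p$.
For each task, infinitely many lions start within distance $p$ of $x$.
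There are countably many tasks, so we can assign a different such lion to each.
The lion of $(s,p,q,x)$ runs to $x$ and waits there until time $p$.
It then runs at unit speed to the point $\pi_s(m)(q)$, where it stops.
This is a strategy, since $m|_{[0,p]}$ determines $\pi_s(m)$.

Given $m$, choose $s$ as in~\eqref{eq:fire} with $P=A$.
Choose rationals $q>p>s$ so close to $s$ that $m(q)=\pi_s(m)(q)$ and $\dist(m(q),A)<s$.
Finally, choose $x\in\QQ^2$ with $\|x-m(q)\|<q-p$ and $\dist(x,A)<s$.
The lion of the task $(s,p,q,x)$ is at $m(q)$ at time $q$.
\end{proof}

\subsection{Defeating the man with $\aleph_1$ lions}

The lions will repeatedly split into finitely many groups, and the man's movements will select one group in each round.
He is caught if some lion is selected in every round.
With $2^{\aleph_0}$ lions this is easy to arrange, since there can be a lion for every sequence of selections.
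With fewer lions, we use an argument from the theory of cut-and-choose and point-open games, due to Telg\'arsky~\cite{telgarsky} and Galvin~\cite{galvin}.
We need a stronger form of it, because the man is faster than the lions and completes each selection only after he has seen the next split.

\begin{lemma}\label{lem:cut}
Let $X\subseteq\RR$ be uncountable, let $D$ be a finite nonempty set, and let $b_n\colon(D^X)^{n+2}\to D$ be a function for each $n\geq0$.
Then there are $f_0,f_1,\ldots\in D^X$ and $\xi\in X$ such that
\[
f_n(\xi)=b_n(f_0,\ldots,f_{n+1})\quad\text{for all }n\geq0.
\]
\end{lemma}

\begin{proof}
Let $\Phi\subseteq D^X$ be the countable set of step functions with finitely many steps and rational breakpoints.
Call $\Psi\subseteq\Phi$ \emph{rich} if there is a finite set $E\subseteq X$ such that every map from a finite subset of $X\setminus E$ to $D$ extends to a member of $\Psi$.
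The set $\Phi$ is rich, with $E=\emptyset$.

If $\Phi$ is partitioned into finitely many parts, then one of them is rich.
Otherwise, we could choose for each part in turn a finite map that extends to no member of the part, and whose domain avoids the earlier domains.
The union of these maps would extend to no member of $\Phi$.

For each finite sequence $\sigma=(f_0,\ldots,f_n)$ of members of $\Phi$, we can therefore choose $\beta(\sigma)\in D$ such that
\[
\Psi(\sigma):=\{f\in\Phi:b_n(\sigma,f)=\beta(\sigma)\}
\]
is rich.
For the empty sequence, put $\Psi(\sigma):=\Phi$.
Call $\xi\in X$ \emph{bad for $\sigma$} if no $f\in\Psi(\sigma)$ satisfies $f(\xi)=\beta(\sigma,f)$.
Only finitely many points are bad for $\sigma$.
Otherwise, by richness, some $f\in\Psi(\sigma)$ would map $|D|$ bad points onto $D$, and one of them would receive the value $\beta(\sigma,f)$.

There are countably many sequences $\sigma$, so some $\xi\in X$ is bad for none of them.
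Choose recursively $f_n\in\Psi(f_0,\ldots,f_{n-1})$ with $f_n(\xi)=\beta(f_0,\ldots,f_n)$.
Since $f_{n+1}\in\Psi(f_0,\ldots,f_n)$, this value equals $b_n(f_0,\ldots,f_{n+1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pride}\ref{c}]
Fix a strategy for the man and a set $X\subseteq\RR$ of size $\aleph_1$.
For each pair $(x,s)\in\QQ^2\times\QQ$ with $\dist(x,C)<s$, uncountably many lions start within distance $s$ of $x$.
By a recursion of length $\omega_1$, we can assign to these countably many pairs disjoint teams of $\aleph_1$ such lions.
Index each team by $X$.
Let the team of $(x,s)$ run to $x$ and stay there, and let all other lions stand still.

By~\eqref{eq:fire}, there is a rational time $s$ at which the man responds by being at a point $z$ with $\dist(z,C)<s$.
Choose $\tau>0$ and a finite set $F\subseteq\QQ^2$ such that $\dist(x,C)<s$ for all $x\in F$, and every point within $V\tau$ of $z$ is within $\tau/2$ of $F$.
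We change only the paths of the teams $(x,s)$ with $x\in F$, and only after time $s$.
Thus the man is still at $z$ at time $s$.

Put $\mu:=1/(2V)$ and $\tau_n:=\mu^n\tau$.
Let $t_0:=s$, $t_{n+1}:=t_n+\tau_n$, and $T:=\lim t_n$.
Let $D$ be a finite subset of the unit disc that is within $\mu/2$ of every point of the disc.
Given functions $f_n\colon X\to D$, let lion $\xi$ of each of these teams move with velocity $f_n(\xi)$ during $[t_n,t_{n+1}]$, and stop at time $T$.
Let $m$ be the man's response.

We define points $y_n$ with $\|m(t_{n+1})-y_n\|\leq\tau_n/2$, making all choices by fixed orderings of $F$ and $D$.
We can take $y_0\in F$.
Given $y_n$, we have $\|m(t_{n+2})-y_n\|\leq\tau_n/2+V\tau_{n+1}=\tau_n$.
Hence there is $b_n\in D$ such that $y_{n+1}:=y_n+\tau_nb_n$ is within $\mu\tau_n/2=\tau_{n+1}/2$ of $m(t_{n+2})$.

The element $b_n$ is determined by $m|_{[0,t_{n+2}]}$, and hence by $f_0,\ldots,f_{n+1}$.
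By Lemma~\ref{lem:cut}, we can choose the $f_n$ and $\xi$ so that $f_n(\xi)=b_n$ for all $n$.
Then lion $\xi$ of the team $(y_0,s)$ is at $y_n$ at time $t_n$ for every $n$.
Since $y_n\to m(T)$, it catches the man at time $T$.
\end{proof}

\section{Necessity of the Axiom of Choice}\label{sec:choice}

Give the sets of paths the topology of uniform convergence on bounded intervals.
Then $\MM$ is a compact metrizable space without isolated points.
A strategy for a lion is \emph{Baire measurable} if the preimages of open sets have the Baire property.
This includes all continuous and all Borel strategies.

\begin{theorem}\label{thm:generic}
Let $V>1$.
If a lion in the plane follows a Baire measurable strategy, then the set of man paths that it catches is meagre in $\MM$.
\end{theorem}

We use two standard facts about Polish spaces~\cite[Theorems 8.38 and 8.41]{kechris}.
A Baire measurable map is continuous when restricted to a suitable comeagre set.
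By the Kuratowski--Ulam theorem, if $B\subseteq Y\times Y'$ is comeagre, then the section $B_y$ is comeagre in $Y'$ for comeagre many $y\in Y$.
The idea is that the man can make generic choices while he carries out the strategy of Lemma~\ref{lem:guide} with a small delay.

\begin{proof}
Let $L$ be the strategy, and let $B\subseteq\MM$ be a comeagre set such that $L|_B$ is continuous.
For each integer $n$, the paths in $B$ that are caught by time $n$ form a relatively closed subset of $B$.
It suffices to show that this subset is nowhere dense.
So, given a nonempty open set $O\subseteq\MM$, we must find a path in $O\cap B$ that is not caught by time $n$.

The paths with Lipschitz constant less than $V$ are dense in $\MM$.
Hence there are $T\geq n$, $\delta>0$, and a $W$-Lipschitz path $g\in\MM$ with $1\leq W<V$, such that $O$ contains all man paths that are within $2\delta$ of $g$ on $[0,T]$.
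Apply Lemma~\ref{lem:guide} with the speeds $W<V$, this $\delta$, and the initial distance to the lion as $\rho$, and let $r$ be the resulting distance.
Choose an integer $k$ with $h:=T/k\leq r/3$, and put $\eta:=\min\{\delta,r/3\}/k$.

Cut a man path at the times $h,2h,\ldots,kh$, and translate each piece so that it starts at the origin.
This identifies $\MM$ with a product of $k+1$ compact spaces.
We choose the pieces of $m$ in order, so that the corresponding section of $B$ is always comeagre in the product of the remaining factors.

Suppose that $m$ has been chosen on $[0,jh]$, where $j<k$.
This determines $l:=L(m)$ on $[0,jh]$.
It therefore determines the delayed path $\tilde l(t):=l(\max\{0,t-h\})$ on $[0,(j+1)h]$.
Let $\tilde m$ be the path that Lemma~\ref{lem:guide} assigns to $g$ and $\tilde l$, which is then also determined on $[0,(j+1)h]$.
By the Kuratowski--Ulam theorem, a dense set of choices for the next piece of $m$ keeps the section comeagre.
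Choose one that is within $\eta$ of the corresponding piece of $\tilde m$.
After $k$ steps, choose the last piece so that $m\in B$.

On $[0,T]$ we have $\|m(t)-\tilde m(t)\|\leq k\eta\leq\delta$, so $m\in O$.
On the same interval, $\|m(t)-l(t)\|\geq r-h-k\eta\geq r/3$.
\end{proof}

\begin{corollary}
Let $V>1$, and let one lion start at each point of $\QQ^2\setminus\{m_0\}$.
If ZF is consistent, then ZF with the axiom of dependent choice neither proves nor refutes that this pride has a winning strategy.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:dense}, the pride has a winning strategy in ZFC.
Shelah~\cite{shelah} proved that if ZF is consistent, then so is ZF with dependent choice and the statement that every set of reals has the Baire property.
In that theory, every subset of $\MM$ has the Baire property, so every strategy is Baire measurable.
The proof of Theorem~\ref{thm:generic} uses only dependent choice.
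By the Baire category theorem, some man path is caught by none of the countably many lions.
\end{proof}

\section{The Number of Lions with Regular Strategies}\label{sec:count}

Let $\covM$ be the least number of meagre sets that cover $\RR$.
It is unchanged if $\RR$ is replaced by any nonempty Polish space without isolated points.
Let $\nonN$ be the least size of a subset of $\RR$ that is not a Lebesgue null set.
In ZFC we have $\aleph_1\leq\covM\leq\nonN\leq2^{\aleph_0}$, and Martin's axiom implies $\covM=2^{\aleph_0}$~\cite{bj}.

\begin{theorem}\label{thm:count}
Let $V>1$.
\begin{enumerate}[label=(\alph*)]
\item\label{cov} The least size of a pride in the plane that can win with a Baire measurable strategy for each lion is exactly $\covM$.
\item\label{non} Some pride of size $\nonN$ can win with a continuous strategy for each lion.
\end{enumerate}
Consequently, if ZF is consistent, then ZFC does not decide whether some pride of $\aleph_1$ lions can win with continuous strategies, nor whether one can win with Borel strategies.
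\end{theorem}

\begin{proof}
\ref{cov}
The lower bound follows from Theorem~\ref{thm:generic}.
For the upper bound, define $\chi\colon\MM\to\{0,1\}^{\mathbb N}$ by letting $\chi(m)_n=1$ if and only if $m(2^{-n})-m(2^{-n-1})$ has a positive first coordinate.
Cutting paths at the times $2^{-n}$ identifies $\MM$ with a countable product.
On the comeagre set where none of these first coordinates is zero, $\chi$ is continuous and open.
Hence the preimage of a meagre set under $\chi$ is meagre.

Cover $\{0,1\}^{\mathbb N}$ by $\covM$ meagre sets $B_\alpha$.
We may assume that each is closed under changing finitely many digits.
Then the class of $m$ under $\sim_0$ determines whether $\chi(m)\in B_\alpha$.
For each $\alpha$, all rationals $0<p<q$, and each $x\in\QQ^2\setminus\{m_0\}$, place a lion at $x$.
It waits until time $p$.
If $\chi(m)\in B_\alpha$, it then runs at unit speed to $\pi_0(m)(q)$ and stops, and otherwise it never moves.
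This strategy is constant on a comeagre set, so it is Baire measurable.
Given $m$, choose $\alpha$ with $\chi(m)\in B_\alpha$, then $p<q$ so small that $\pi_0(m)(q)=m(q)$, and then $x$ within $q-p$ of $m(q)$.
The corresponding lion catches the man.

\ref{non}
Fix $T>0$.
We describe countably many lions that catch every man path that is differentiable at $T$.
For the integers $n$ with $2^{1-n}\leq T$, put
\[
t_n:=T-2^{-n}\quad\text{and}\quad y_n:=2m(t_n)-m(t_{n-1}).
\]
Thus $y_n$ is the linear extrapolation of $m(T)$ from what is known at time $t_n$.
For each such integer $k$ and each $x\in\QQ^2\setminus\{m_0\}$, place a lion at $x$ and let it wait until time $t_k$.
During $[t_n,t_{n+1}]$, for $n\geq k$, it runs at unit speed towards $y_n$ and pauses if it gets there.
After time $T$ it stands still.
Its position at each time before $T$ is a continuous function of $m$.
Since all lion paths are $1$-Lipschitz, it follows that the strategy is continuous.

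If $m$ is differentiable at $T$, then $y_n=m(T)+o(2^{-n})$.
Choose $k$ such that $\|y_n-y_{n-1}\|\leq2^{-n-1}$ for all $n>k$, and choose $x$ within $2^{-k-1}$ of $y_k$.
The corresponding lion is at $y_n$ at time $t_{n+1}$ for all $n\geq k$, so it is at $m(T)$ at time $T$.

Now take these lions for every $T$ in a non-null subset of $(0,\infty)$ of size $\nonN$.
A Lipschitz path is differentiable almost everywhere, and hence at one of these times.

For the last statement, the continuum hypothesis implies $\nonN=\aleph_1$, so that $\aleph_1$ lions win by~\ref{non}.
Martin's axiom with $2^{\aleph_0}>\aleph_1$ implies $\covM>\aleph_1$, so that they cannot win by~\ref{cov}.
Both assumptions are consistent with ZFC if ZF is consistent~\cite{bj}.
\end{proof}

\section{Concluding Remarks}

Several questions remain.
Theorem~\ref{thm:lakes} uses two lions, and we do not know whether a single lion and an equally fast man can both win in a subset of Euclidean space.
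Our example survives small changes of the starting positions, but it depends on two routes having exactly the same length.
It would be interesting to know whether exactly one side has a winning strategy for almost all polygonal regions and starting positions.

Theorem~\ref{thm:pride} does not decide whether the pride has a winning strategy at the speed $v(A)$, or whether the man has one at the speed $v(C)$.
It also leaves the pride's side open when $V>v(A)$ and the lions accumulate at the man's starting point.
Finally, Theorem~\ref{thm:count} places the least number of lions that can win with continuous strategies between $\covM$ and $\nonN$.
We do not know whether it is provably equal to either of them.

\end{document}
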